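# Free Entry Determines Venue Impacts in the Publication Choice Problem with Ordered Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Publication Choice Problem of Wang, Wu and Xu, researchers divide their time among a fixed list of venues, and a venue's impact is the average type of its authors. We let organizers create the list. Anyone may open a venue and choose its selectivity, and a venue survives if its impact covers the cost of running it. Our main theorem is that, under a condition we call *ordered costs*, all equilibria have the same venue impacts. This holds for any number of researcher types, any type distribution and any continuous running costs. Ordered costs include the exponential costs simulated in the original paper and Spence's additive costs, at all preference parameters. A monotone cost ratio alone does not suffice. The proof factors the nonlinear response of venue impacts through two totally positive matrices.

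We also study spotlight labeling with many types. With fixed venues, at least three types and a slowly growing label effect, the proposed threshold effect fails in every instance with a monotone cost ratio, a non-competitive venue and at least one other venue. With free entry and ordered costs, a spotlight reviewed at a higher, unoccupied selectivity level has effects that alternate from tier to tier, provided the set of tiers is unchanged.

## 1 Introduction

A research community builds its own publication venues. When a conference becomes crowded with weak papers, someone starts a more selective one. The new venue takes strong authors from the old ones, which changes their impacts and the prospects of the next entrant. Does the resulting hierarchy follow from the community's talent and costs, or could the same community have ended up with a different one?

Wang, Wu and Xu (2025), henceforth WWX, model the researchers' side of this process. They leave three problems open: the organizers' optimization, uniqueness of equilibrium with many researcher types, and the effect of spotlight labeling with many types. We study the three together in a game with the following players.

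- **Researchers.** As in WWX, each has a type and a time budget, and values publications by the impacts of their venues.
- **Organizers.** Each may open a venue at a selectivity level of her choice. She earns its impact minus a running cost that depends on the level. One non-competitive venue, such as a preprint server, is always open.

Free entry makes every open competitive venue break even, but it does not say which levels are open. Table 1 shows a community that satisfies the cost assumptions of WWX and supports two hierarchies. In each, the open level breaks even and an entrant at the other level would lose.

| | Level 1 | Level 2 |
|---|---|---|
| Running cost | 1.838 | 2.190 |
| Impact when only level 1 is open | **1.838** | 2.186 |
| Impact when only level 2 is open | 1.835 | **2.190** |

*Table 1: Two equilibria of one community (Example 1, rounded).*

We show that this cannot happen for a class of costs that we call *ordered*. If $\theta$ is the type and $s$ the selectivity, the class contains $e^{s/\theta}$, which WWX use in their simulations, and the additive cost $1+s/\theta$ in the style of Spence (1973). Our results are as follows. All of them assume a monotone cost ratio and a non-competitive venue.

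**Uniqueness with many types.** Under ordered costs, all free-entry equilibria have the same impacts (Theorem 4.1). No bound on the number of types, their spread or the strength of the feedback is needed. On a finite menu of levels, the whole equilibrium is unique for almost all running costs. An equilibrium exists if no level could break even by absorbing the entire community (Proposition 3.3).

**A dilution law.** Under ordered costs, take any two states with finitely many levels in use and different impacts. Some level became more attractive relative to the level below it and lost impact, or became less attractive and gained impact (Theorem 3.2). This also gives a way to score *fixed* venues that makes the equilibrium unique (Corollary 4.3).

**Few tiers.** With exponential publication costs and linear running costs, organizers bunch at finitely many levels even if a continuum is available. The bound does not depend on the number of types (Proposition 4.2).

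**Spotlight labeling.** With at least two fixed venues, at least three types and a slowly growing label effect, a spotlight at the non-competitive venue can move any two venues in opposite directions (Theorem 4.5). So the threshold effect of WWX does not extend to many types. Under ordered costs, a spotlight reviewed at a higher level obeys two other laws. Its first-round effect changes sign at most once (Proposition 4.4). Its free-entry effect alternates across tiers, if the higher level is unoccupied and the tiers stay in place (Theorem 4.6).

Section 2 defines the game. Section 3 introduces ordered costs and states the dilution law and the existence result. Section 4 treats uniqueness and spotlights, and Section 5 lists open questions. Proofs omitted from the text are in Appendix A.

### 1.1 Related Work

**The Science of Science.** The researchers' utility, their best response and the spotlight model are due to WWX. They state a uniqueness theorem for two types and fixed venues, and conjecture it for many types. We do not use that theorem, which fails as stated (Example 2). Our uniqueness theorem concerns the game with entry. Ductor et al. (2020) study general and field journals, and Zollman et al. (2024) study journals' incentives to review. The closest model of entry that we know is that of Smith and Wilson, where journals arise in equilibrium and each author submits one paper to one journal. Our researchers spread a budget over all venues, so an entrant changes the authorship of every other venue.

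**Competition under Adverse Selection.** Competitive screening may have no equilibrium (Rothschild and Stiglitz, 1976), and signaling may have many (Spence, 1973). Guerrieri et al. (2010) obtain existence and unique payoffs with search frictions and a restriction on beliefs. Azevedo and Gottlieb (2017) obtain existence by perturbation. A recent oligopoly model (arXiv:2612.32126) has a unique symmetric equilibrium when, among other conditions, firms are sufficiently differentiated. In our game the best response itself fixes who would publish with an entrant, much as logit choice fixes beliefs in McKelvey and Palfrey (1998).

**Total Positivity.** Our matrix tools are classical (Karlin, 1968; Pinkus, 2010). The passage from principal minors to uniqueness follows Fiedler and Pták (1962), Gale and Nikaido (1965) and Ingleton (1966). Related sign arguments give uniqueness of the maximum likelihood mixing distribution (Lindsay and Roeder, 1993) and of prices in sorted two-good economies (Loi and Matta, 2026). Our count of tiers adapts the complex-analytic method of Polyanskiy and Wu (2020). The new step is the exact totally positive factorization of the impact map.

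## 2 A Model of Publication Choice with Entry

**Notation.** A rectangular matrix is *strictly totally positive* (STP) if all its minors are positive. Types and levels are always listed in increasing order. For a measure $w$ we write $w(s)$ for $w(\{s\})$.

There are $n\ge2$ types $0<\theta_1<\dots<\theta_n$ with masses $\mu_i>0$. The *menu* of competitive selectivity levels is a nonempty compact set $S\subset(0,\infty)$, finite or infinite. Level $0$ is the non-competitive venue, and $S_0=S\cup\{0\}$. One paper at level $s$ costs type $i$ an amount $c_i(s)>0$ of time, continuous and nondecreasing in $s$. Throughout we keep the two cost assumptions of WWX.

**Assumption 1 (Non-competitive venue).** $c_i(0)=1$ for every $i$.

**Assumption 2 (Monotone cost ratio, MCR).** For $i<i'$, the ratio $c_i(s)/c_{i'}(s)$ is strictly increasing in $s$.

The open venues are described by a finite measure $\nu$ on $S_0$ with $\nu(0)=1$. A *tier* is a point of $S\cap\operatorname{supp}\nu$. The *fixed-venue game* of WWX is the case in which $\nu$ is a given counting measure.

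**Best Responses.** Fix $\alpha\in(0,1)$ and $\beta>1$. Given impacts $v(s)$, type $i$ chooses a number $a_i(s)$ of papers per venue to maximize $\int a_i^\alpha v^\beta\,d\nu$ subject to $\int a_ic_i\,d\nu\le1$. Put
$$p=\frac{\beta}{1-\alpha},\qquad B_i(s)=c_i(s)^{-\alpha/(1-\alpha)},\qquad K_i(s)=c_i(s)^{-1/(1-\alpha)}.$$
As in Lemma 3.1 of WWX, the solution is
$$a_i(s)=\frac{K_i(s)\,v(s)^p}{Z_i[w]},\qquad\text{where } Z_i[w]=\int B_i\,dw\ \text{ and }\ w=v^p\nu. \tag{1}$$
We call $w$ the *weight*. It measures how attractive a level is, counting both the number of its venues and their impact.

**Venue Impacts.** For a positive vector $y$, define
$$\pi^y_i(s)=\frac{y_iK_i(s)}{\sum_l y_lK_l(s)},\qquad v^y(s)=\sum_i\pi^y_i(s)\,\theta_i .$$
For a nonzero finite measure $w$, let $V[w]=v^y$ with $y_i=\mu_i/Z_i[w]$. By (1), $V[w](s)$ is the average author type of the papers at level $s$. It depends on $w$ only through the direction of the vector $Z[w]$.

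The factor $v(s)^p$ cancels from this average. Hence a small entrant at an empty level $s$ realizes the impact $V[w](s)$, whatever impact researchers expected of it. No assumption on beliefs about empty levels is needed.

**The Equilibrium.** A continuous function $b:S\to\mathbb R$ gives the running costs. An organizer is infinitesimal. She earns $v(s)-b(s)$ by opening at level $s$ and zero by staying out.

**Definition 1 (Free-entry equilibrium).** A pair $(\nu,v)$ is an equilibrium if it satisfies:

- **[Consistency]** $v=V[v^p\nu]$ on $S_0$.
- **[Free entry]** $v\le b$ on $S$, with equality at every tier.

Only the sign of the payoff matters. The definition is unchanged if an organizer earns $v(s)-b(s)$ *per paper*.

It also describes a finite list of venues that pursue impact targets. Suppose the venue at $s$ multiplies its publication costs by $t\in(0,\infty]$ to meet the target $b(s)$, and closes if it cannot. This has the same effect on impacts as $\nu(s)=t^{-\alpha/(1-\alpha)}$.

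We use one observation repeatedly. Suppose $w(0)>0$, and $V[w]\le b$ on $S$ with equality on $S\cap\operatorname{supp}w$. Put $v=V[w]$ and rescale $w$ so that $w(0)=v(0)^p$. Then $(v^{-p}w,v)$ is an equilibrium.

## 3 Properties of the Impact Map

### 3.1 Ordered Costs

For $1\le i\le n-1$, let
$$H^y_i(s)=\sum_{l>i}\pi^y_l(s)\,\bigl(\theta_l-v^y(s)\bigr)>0 .$$
This is the rate at which the impact at level $s$ rises when all types above $i$ publish proportionally more.

**Definition 2 (Ordered costs).** Costs are *ordered* if, for every finite set of levels in $S_0$ and every positive $y$, the matrices $[B_i(s)]$ and $[H^y_i(s)]$ are STP.

MCR says exactly that the $2\times2$ minors of $B$ are positive. Definition 2 extends this sorting property to all orders, and asks it also of the effect that types have on levels. It does not involve $\mu$, $\beta$ or $b$.

**Proposition 3.1.** *Costs are ordered in each of the following cases.*

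1. *$\alpha\in(0,1)$ is arbitrary and*
$$\log c_i(s)=\kappa(s)+\int_0^s\frac{du}{\theta_i+\lambda(u)},$$
*where $\kappa$ does not depend on the type and $\lambda:[0,\infty)\to[0,\infty)$ is smooth with $0\le\lambda'\le1$.*
2. *The menu is finite, the costs satisfy MCR, and $\alpha\geq\alpha_0$, where $\alpha_0<1$ depends only on the types and costs.*
3. *There are two types and the costs satisfy MCR.*

In case 1 with $\kappa=0$, the choice $\lambda=0$ gives $e^{s/\theta}$ and the choice $\lambda(u)=u$ gives $1+s/\theta$. The simulations of WWX use $\theta_i=i^2$ and cost $e^{gj^2/i^2}$ at venue $j>1$, which is $e^{s/\theta_i}$ with $s=gj^2$. The proof is in Appendix A.2.

### 3.2 The Dilution Law

Let $w,\tilde w$ be nonzero weights with finite supports, and let $s_0<\dots<s_m$ be the union of the supports. Put
$$f_a=\frac{\tilde w(s_a)}{w(s_a)+\tilde w(s_a)}\in[0,1],\qquad \delta_a=f_a-f_{a-1}\quad(1\le a\le m).$$
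Thus $\delta_a>0$ means that, in passing from $w$ to $\tilde w$, level $s_a$ gained weight relative to the level just below it.

**Theorem 3.2 (Dilution law).** *Assume ordered costs and $m\geq1$. Write $v=V[w]$ and $\tilde v=V[\tilde w]$.*

1. *On any finite set $Q\subset S_0$,*
$$(\tilde v-v)|_Q=-UM\delta,$$
*where $U$ is a $|Q|\times(n-1)$ STP matrix and $M$ is an $(n-1)\times m$ STP matrix that does not depend on $Q$. Moreover, $M\delta=0$ if and only if $Z[w]$ and $Z[\tilde w]$ are proportional.*
2. *If $Z[w]$ and $Z[\tilde w]$ are not proportional, then $\delta_a\,\bigl(\tilde v(s_a)-v(s_a)\bigr)<0$ for some $a\in\{1,\dots,m\}$.*

**Idea of the Factorization.** A change of weights first changes how thinly each type spreads its time, which is recorded by $Z$. That in turn changes the authorship of each level. Both steps ignore a common rescaling, so the right variables are differences between neighbors. In these variables each step is an STP matrix. The identity is exact, however far apart $w$ and $\tilde w$ are. The proof is in Appendix A.3.

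### 3.3 Equilibrium Existence

Let
$$\bar v(s)=\frac{\sum_i\mu_i\theta_i/c_i(s)}{\sum_i\mu_i/c_i(s)}$$
be the impact of level $s$ when everybody publishes only there.

**Proposition 3.3.** *If $b(s)>\bar v(s)$ for all $s\in S$, an equilibrium exists. Ordered costs are not needed.*

Some condition is necessary. If $S=\{s\}$, the impact at $s$ exceeds $\bar v(s)$ after any finite amount of entry, so entry never stops when $b(s)\le\bar v(s)$. The proof is in Appendix A.4.

## 4 The Many-Type Case: Equilibrium Uniqueness and Spotlight Effects

### 4.1 Equilibrium Uniqueness

**Theorem 4.1 (Main theorem).** *Assume ordered costs. For any masses $\mu$, any $\beta>1$ and any continuous running costs $b$, the following hold.*

1. *All equilibria have the same impact function $v$, and the same distribution of author types at every level. In particular, they share the set $E=\{s\in S:v(s)=b(s)\}$, which contains all tiers.*
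2. *If $|E|\le n-1$, they also have the same venues $\nu$ and the same publication strategies.*
3. *If $S$ is finite, then for Lebesgue-almost every $b$ there is at most one equilibrium, and it has at most $n-1$ tiers.*

*Proof.* Let $(\nu,v)$ and $(\tilde\nu,\tilde v)$ be equilibria with weights $w$ and $\tilde w$. By Carathéodory's theorem, the part of $w$ on $S$ can be replaced by a measure on finitely many of its tiers without changing $Z[w]$. Do the same for $\tilde w$. Both measures have an atom at $0$. So in the notation of Section 3.2, $s_0=0$ and $s_1,\dots,s_m\in S$.

If $\delta_a>0$, then $f_a>0$, so $s_a$ is a tier of $\tilde\nu$. Hence $\tilde v(s_a)=b(s_a)\ge v(s_a)$.

If $\delta_a<0$, then $f_a<1$, so $s_a$ is a tier of $\nu$. Hence $v(s_a)=b(s_a)\ge\tilde v(s_a)$.

Therefore $\delta_a(\tilde v(s_a)-v(s_a))\ge0$ for every $a$. By Theorem 3.2, $Z[\tilde w]=tZ[w]$ for some $t>0$. This is immediate if $m=0$. Part 1 follows.

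Now return to the original weights, which are supported on $E\cup\{0\}$. If this set has at most $n$ points, the corresponding vectors $B(s)\in\mathbb R^n$ are linearly independent, so $\tilde w=tw$. Since $\tilde w(0)=v(0)^p=w(0)$, we get $t=1$. This proves part 2.

Finally, the values of $v^y$ at $n$ given levels depend smoothly on the direction of $y$, which has dimension $n-1$. They therefore lie in a null subset of $\mathbb R^n$. A finite menu has finitely many $n$-element subsets, so $|E|\le n-1$ for almost every $b$. ∎

The theorem does not force the hierarchy to be simple. Any weight $w$ with $w(0)>0$ yields an equilibrium for $b(s)=V[w](s)+\operatorname{dist}(s,\operatorname{supp}w)$. For linear running costs, however, there are few tiers.

**Proposition 4.2.** *Let $c_i(s)=e^{s/\theta_i}$ and $b(s)=b_0+b_1s$ with $b_1>0$. On any menu, every equilibrium has at most*
$$3+\frac{3(\theta_n-\theta_1)^2}{(1-\alpha)\,b_1\,\theta_1\theta_n}$$
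*tiers.*

So venues fall into a bounded number of classes, however finely talent and selectivity are graded. The proof is in Appendix A.5.

The dilution law also helps when venues are fixed. Suppose a ranking body assigns each venue a score, and researchers use scores in place of impacts in their utility.

**Corollary 4.3.** *Assume ordered costs and fixed venues $0=s_0<\dots<s_m$. Give venue $j$ the score $\prod_{l=1}^{j}\psi_l(v(s_l))$, where each $\psi_l$ is positive, continuous and nondecreasing. Then there is exactly one equilibrium.*

*Proof.* Existence follows from Brouwer's theorem on $[\theta_1,\theta_n]^{m+1}$. The weights are the $p$-th powers of the scores. For two equilibria, $\delta_j$ therefore has the sign of $\psi_j(\tilde v(s_j))-\psi_j(v(s_j))$. So $\delta_j(\tilde v(s_j)-v(s_j))\geq0$ for all $j$, and Theorem 3.2 gives $\tilde v=v$. ∎

The next two examples show that neither ordered costs nor free entry can be dropped from Theorem 4.1.

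**Example 1 (MCR is not enough).** Let $\alpha=1/2$, $\theta=(1,2,3)$, $\mu\propto(50,12,5)$ and $S=\{1,2\}$. The costs $c(1)=(6,30/7,30/29)$ and $c(2)=(18,9,2)$ satisfy MCR. On the levels $0,1,2$, take $w=(1,30,0)$ and $\tilde w=(1,0,18)$. Then $y\propto(50,9,1)$ and $\tilde y\propto(50,8,1)$, while $K(1)\propto(25,49,841)$ and $K(2)\propto(1,4,81)$. Hence
$$v(1)=2-\tfrac{409}{2532}>2-\tfrac{409}{2483}=\tilde v(1),\qquad v(2)=2+\tfrac{31}{167}<2+\tfrac{31}{163}=\tilde v(2).$$
Both weights yield equilibria for $b=(v(1),\tilde v(2))$.

**Example 2 (Fixed venues).** Let $\alpha=1/2$, $\beta=2$ and $\theta=(1,100)$, with equal masses. Fix one competitive venue $s$ with $c(s)=(10^9,10^3)$. With $x=Z_1/Z_2$, the impacts are $v(0)=\frac{1+100x}{1+x}$ and $v(s)=\frac{1+10^{14}x}{1+10^{12}x}$. Equilibria correspond to fixed points of
$$\Psi(x)=\frac{v(0)^4+10^{-9}v(s)^4}{v(0)^4+10^{-3}v(s)^4}.$$
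We have $\Psi(0)>0$, $\Psi(0.01)<0.001$, $\Psi(0.5)>0.9$ and $\Psi(1)<1$. So there are at least three equilibria, although the costs are ordered. This contradicts Theorem 4.1 of WWX as stated.

### 4.2 The Effect of Spotlight Labeling

In the spotlight model of WWX, the venues at a level $s^*$ offer labeled papers. Such a paper costs type $i$ the amount $r_ic_i(s^*)$ and is valued at $\gamma v(s^*)$, where $r_1>\dots>r_n\ge1$ and $\gamma>1$. By (1), type $i$ writes $\gamma^pr_i^{-1/(1-\alpha)}$ labeled papers per regular paper at $s^*$, and $Z_i$ gains the term
$$e_i\,B_i(s^*)\,w(s^*),\qquad e_i=\gamma^pr_i^{-\alpha/(1-\alpha)}. \tag{2}$$
Below, "impact" always means the impact of the regular session, including in the organizer's payoff. The *threshold effect* of WWX says that a spotlight raises all impacts or lowers all impacts, according to how competitive the adopter is.

A natural rule holds labeled papers to the standard of a higher level $\sigma\in S$, with $\sigma>s^*$. They then cost $r\,c_i(\sigma)$ for a constant $r\geq1$. We call this a *level-$\sigma$ spotlight*. It adds an atom $\varepsilon w(s^*)$ at $\sigma$ to the weight, where $\varepsilon=\gamma^pr^{-\alpha/(1-\alpha)}$ is its *intensity*.

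**The first round.** We first let researchers respond once, at the old impacts.

**Proposition 4.4.** *Assume ordered costs, and introduce a level-$\sigma$ spotlight at an equilibrium of the fixed-venue game. If no venue lies above $\sigma$, all impacts fall in the first round. Otherwise, the sign of the first-round change is nondecreasing in the venue's level. If $n=2$, the sign is the same for all venues.*

The proof is in Appendix A.6.

**Equilibrium with fixed venues.** WWX let $\gamma=\gamma(\Omega)$ depend on the ratio $\Omega$ of regular to labeled papers. Call a spotlight *admissible* if $r_1>\dots>r_n\ge1$ and the realized ratio is $\Omega$. Say that the label effect *grows slowly* if $\gamma$ is continuous, $\gamma(\Omega)>1$ for large $\Omega$, and $\gamma(\Omega)^{\beta/\alpha}/\Omega\to0$. Their fitted function $(\log\Omega)^{1.77}$ grows slowly.

**Theorem 4.5.** *Let $v$ be an equilibrium of a fixed-venue game with $n\ge3$ types, at least two venues and a slowly growing label effect. Let $J$ be any two venues or, if costs are ordered, any set of at most $n-1$ venues. For every $\eta>0$ there is a neighborhood of $v|_J$ with the following property. For each point of it, some admissible spotlight at the non-competitive venue has an equilibrium within $\eta$ of $v$ whose impacts on $J$ equal that point.*

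In particular, either of two venues can be made to gain while the other loses. So the threshold effect fails in *every* such instance, and assuming unique equilibria does not rescue it. In the simulated instance of WWX, with five types and three venues, all eight patterns of gains and losses occur. The proof is in Appendix A.7.

**Equilibrium with entry.** Now organizers respond as well. An equilibrium after a level-$\sigma$ spotlight is defined by Definition 1, with the extra atom added to the weight.

**Theorem 4.6 (Alternation).** *Assume ordered costs. Let $(\nu,v)$ be an equilibrium with $m$ tiers, where $1\le m\le n-1$. Let the venues at one occupied level adopt a level-$\sigma$ spotlight, where $\sigma$ is not a tier. Let $(\tilde\nu,\tilde v)$ be an equilibrium afterwards with the same tiers.*

1. *List the tiers on either side of $\sigma$ by increasing distance from $\sigma$. Their growth factors $\rho=\tilde\nu(s)/\nu(s)$ satisfy $\rho_1<\rho_2>\rho_3<\cdots$.*
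2. *Suppose $m\le n-2$, and let $s\in S_0$ not be a tier. The impact at $s$ falls if an even number of tiers lies between $s$ and $\sigma$, and rises if that number is odd.*
3. *If $m=n-1$, no impact changes.*

*If $S$ is finite and $v<b$ at every level of $S$ other than the tiers, then such an equilibrium exists for all sufficiently small intensities.*

For example, when $m\le n-2$, the effect on the non-competitive venue is decided by the *parity* of the number of tiers below the spotlight's standard. The proof is in Appendix A.8.

## 5 Conclusions and Future Work

With a fixed list of venues, one community can sustain several sets of impacts. Under ordered costs, competition among organizers leaves at most one, for any number of types. The same factorization determines the sign patterns of spotlight effects in the cases above.

**Theoretical Direction.** We have not shown that an entry process converges to the equilibrium, or that the equilibrium can be computed in polynomial time. Our organizers also have constant returns. A fixed cost that must be recovered from volume is not covered.

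**Empirical Direction.** Proposition 4.4 and Theorem 4.6 predict different sign patterns at short and long horizons. Data from venues that adopted spotlights could be used to compare them.

## References

- E. Azevedo and D. Gottlieb. Perfect competition in markets with adverse selection. *Econometrica*, 2017.
- L. Ductor, S. Goyal, M. van der Leij and G. Paez. On the influence of top journals. Working paper, 2020.
- M. Fiedler and V. Pták. On matrices with non-positive off-diagonal elements and positive principal minors. *Czechoslovak Math. J.*, 1962.
- D. Gale and H. Nikaido. The Jacobian matrix and global univalence of mappings. *Math. Ann.*, 1965.
- V. Guerrieri, R. Shimer and R. Wright. Adverse selection in competitive search equilibrium. *Econometrica*, 2010.
- *Imperfect competition in markets with adverse selection.* arXiv:2612.32126, 2026.
- A. Ingleton. A problem in linear inequalities. *Proc. London Math. Soc.*, 1966.
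- S. Karlin. *Total Positivity*. Stanford University Press, 1968.
- S. Karlin and W. Studden. *Tchebycheff Systems*. Interscience, 1966.
- B. Lindsay and K. Roeder. Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.*, 1993.
- A. Loi and S. Matta. Sorting and global uniqueness in two-good HARA economies with many patience types. arXiv:2606.11377, 2026.
- R. McKelvey and T. Palfrey. Quantal response equilibria for extensive form games. *Experimental Economics*, 1998.
- A. Pinkus. *Totally Positive Matrices*. Cambridge University Press, 2010.
- Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.
- M. Rothschild and J. Stiglitz. Equilibrium in competitive insurance markets. *Quart. J. Econ.*, 1976.
- L. Smith and A. Wilson. Accept this paper. Extended abstract.
- M. Spence. Job market signaling. *Quart. J. Econ.*, 1973.
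- H. Wang, Y. Wu and H. Xu. The Publication Choice Problem. arXiv:2511.13678, 2025.
- K. Zollman, J. García and T. Handfield. Academic journals, incentives, and the quality of peer review: a model. *Philosophy of Science*, 2024.

## A Missing Proofs

### A.1 Tools from total positivity

Positive scalings of rows and columns preserve STP. We use two classical facts.

- **Fekete's criterion** (Pinkus, 2010, Chapter 2). A matrix is STP if all its minors on consecutive rows and consecutive columns are positive.
- **The Wronskian criterion** (Karlin and Studden, 1966, Chapter XI). Let $F_1,\dots,F_r$ be smooth on an interval, with Wronskians $\operatorname{Wr}(F_1,\dots,F_t)>0$ there for all $t\le r$. Then $\det[F_t(s_u)]>0$ whenever $s_1<\dots<s_r$.

**Lemma A.1.** *Let $P$ be an STP matrix with rows $0,\dots,N$, columns $0,\dots,m$ and row sums $1$. Then the matrix*
$$P'_{ia}=\sum_{u\ge a}(P_{iu}-P_{i-1,u}),\qquad 1\le i\le N,\ 1\le a\le m,$$
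*is STP.*

*Proof.* Put $C_{ia}=\sum_{u\ge a}P_{iu}$, so that $C_{i0}=1$. Consider the minor of $C$ on rows $i-1,\dots,i+r-1$ and columns $0=a_0<a_1<\dots<a_r$.

Subtracting from each row its predecessor turns the first column into $(1,0,\dots,0)^\top$. So this minor equals the minor of $P'$ on rows $i,\dots,i+r-1$ and columns $a_1,\dots,a_r$.

Subtracting instead from each column its successor turns column $t$ into the sum of the columns $a_t\le u<a_{t+1}$ of $P$, where $a_{r+1}=m+1$. By multilinearity, the minor is a nonempty sum of minors of $P$, hence positive. Now apply Fekete's criterion. ∎

### A.2 The proof of Proposition 3.1

**Case 1.** The factor $e^{\kappa(s)}$ rescales the columns of $B$ and cancels from $\pi^y$. So we may take $\kappa=0$ and work on $[0,\infty)$. Let $x_i(s)=-1/(\theta_i+\lambda(s))$. It is strictly increasing in $i$, and $x_i'=\lambda'x_i^2$.

Suppose positive functions $F_i$ satisfy $F_i'=\omega x_iF_i$ for a common smooth $\omega(s)>0$. Then $F_i^{(t)}=R_t(s,x_i)F_i$, where
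$$R_0=1,\qquad R_{t+1}=\omega xR_t+\lambda'x^2\,\partial_xR_t+\partial_sR_t .$$
By induction, $R_t$ is a polynomial of degree $t$ in $x$ with leading coefficient $\prod_{u=0}^{t-1}(\omega+u\lambda')>0$. Row reduction therefore makes each Wronskian a positive multiple of a Vandermonde determinant in the $x_i$. Thus
$$\operatorname{Wr}(F_{i_1},\dots,F_{i_r})>0\qquad\text{for all } i_1<\dots<i_r. \tag{3}$$
This applies to $F_i=B_i$ with $\omega=\alpha/(1-\alpha)$. By the Wronskian criterion, $B$ is STP.

Now fix $y$ and drop it from the superscripts. Inequality (3) also applies to
$$\Gamma_i=y_i(\theta_i+\lambda)K_i,\qquad\text{with }\ \omega=\frac1{1-\alpha}-\lambda'>0 .$$
Put $D=\sum_iy_iK_i$ and $\Sigma=\sum_i\Gamma_i=D(v+\lambda)$. Then $\Gamma_i'=-\omega D\pi_i$ and $\Sigma'=-\omega D$, so
$$\Bigl(\frac{\Gamma_i}{\Sigma}\Bigr)'=\frac{\omega\,\pi_i\,(\theta_i-v)}{(v+\lambda)^2}.$$
Hence $C_i=\sum_{l>i}\Gamma_l/\Sigma$ satisfies $C_i'=\omega(v+\lambda)^{-2}H_i$, and it suffices to show that $[C_i'(s)]$ is STP.

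Take $0=i_0<i_1<\dots<i_r<i_{r+1}=n$, and let $G_t=\sum_{i_t<l\le i_{t+1}}\Gamma_l$. Then
$$\operatorname{Wr}(C'_{i_1},\dots,C'_{i_r})=\operatorname{Wr}(1,C_{i_1},\dots,C_{i_r})=\Sigma^{-r-1}\operatorname{Wr}(G_0,\dots,G_r).$$
The last Wronskian is positive by multilinearity and (3). The Wronskian criterion finishes this case.

**Case 2.** Form a matrix $A$ with one column per type and two rows per level: first $(K_i(s))_i$, then $(\theta_iK_i(s))_i$.

Expand any minor of $A$ over the assignments of its types to its rows. Each term is a coefficient independent of $\alpha$ times $(\prod c_i(s))^{-1/(1-\alpha)}$. By MCR, $c_i(s)c_{i'}(s')<c_i(s')c_{i'}(s)$ whenever $i<i'$ and $s<s'$. So the product of costs is smallest exactly for the assignments that match types to levels in increasing order.

The coefficients of these assignments sum to a product of positive factors. A level used once contributes $1$ or $\theta_i$. A level used twice contributes $\theta_{i'}-\theta_i$ with $i<i'$. These terms dominate as $\alpha\to1$. There are finitely many minors, so $A$ is STP for $\alpha$ near $1$. The same argument applies to $B$.

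Multiply column $i$ of $A$ by $y_i$, and normalize each row to sum to $1$. The two rows of level $s$ become $(\pi_i^y(s))_i$ and $(\theta_i\pi_i^y(s)/v^y(s))_i$. The tail sums of their difference are $H_i^y(s)/v^y(s)$. These form a submatrix of the matrix in Lemma A.1, so $H^y$ is STP.

**Case 3.** The minors of $B$ have order at most two and are positive by MCR. The minors of $H^y$ are its entries, which are positive. ∎

### A.3 The proof of Theorem 3.2

**Part 1.** Write $Z=Z[w]$ and $\tilde Z=Z[\tilde w]$, and define
$$P_{ia}=\frac{B_i(s_a)\,\bigl(w(s_a)+\tilde w(s_a)\bigr)}{Z_i+\tilde Z_i},\qquad g_i=\sum_{a=0}^mP_{ia}f_a=\frac{\tilde Z_i}{Z_i+\tilde Z_i}.$$
The matrix $P$ is STP with row sums $1$. Summation by parts gives
$$g_{i+1}-g_i=(M\delta)_i,\qquad M_{ia}=\sum_{u\ge a}(P_{i+1,u}-P_{iu}),$$
and $M$ is STP by Lemma A.1. Also, $M\delta=0$ if and only if $g$ is constant, that is, if and only if $Z$ and $\tilde Z$ are proportional.

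Let $y_i=\mu_i/Z_i$ and $\phi_i=Z_i/\tilde Z_i=1/g_i-1$. Under $\tilde w$, the author distribution at level $s$ is $\pi^y_i(s)\phi_i/\Phi(s)$, where $\Phi(s)=\sum_i\pi^y_i(s)\phi_i$. Since $\sum_i\pi_i^y(s)(\theta_i-v(s))=0$, a second summation by parts gives
$$\tilde v(s)-v(s)=\frac{1}{\Phi(s)}\sum_{i=1}^n\pi^y_i(s)\bigl(\theta_i-v(s)\bigr)\phi_i=\frac1{\Phi(s)}\sum_{i=1}^{n-1}H^y_i(s)\,(\phi_{i+1}-\phi_i).$$
We have $\phi_{i+1}-\phi_i=-(M\delta)_i/(g_ig_{i+1})$. So the identity holds with
$$U_{si}=\frac{H^y_i(s)}{\Phi(s)\,g_i\,g_{i+1}},$$
which is a positive scaling of an STP matrix.

For later use, put $T=UM$. The Cauchy–Binet formula gives:
$$\text{minors of $T$ of order at most $n-1$ are positive, and larger minors vanish.} \tag{4}$$

**Part 2.** Take $Q=\{s_1,\dots,s_m\}$, so that $T$ is square. Suppose that $M\delta\ne0$ but $\delta_a(T\delta)_a\le0$ for all $a$. Let $I=\{a:\delta_a\neq0\}$, and put $d_a=-(T\delta)_a/\delta_a\ge0$ for $a\in I$. Then $(T_{II}+\operatorname{diag}d)\,\delta_I=0$, so
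$$0=\det(T_{II}+\operatorname{diag}d)=\sum_{L\subseteq I}\det T_{LL}\prod_{a\in I\setminus L}d_a ,$$
where the empty determinant is $1$. By (4) every term is nonnegative, so every term vanishes.

Consider $L=\{a\in I:d_a=0\}$. Its product is positive, so $\det T_{LL}=0$ and $|L|\ge n$. The rows of $U$ indexed by $L$ therefore have rank $n-1$. They annihilate $M\delta$, because $(T\delta)_a=0$ for $a\in L$. Hence $M\delta=0$, a contradiction. ∎

### A.4 The proof of Proposition 3.3

We first find a probability measure $w$ on $S_0$ such that

- (a) $V[w]\ge b$ on $S\cap\operatorname{supp}w$;
- (b) $V[w](s)\le b(s)$ for each $s\in S$ with $w([0,s))>0$.

Suppose $S=\{s_1<\dots<s_N\}$, and put $s_0=0$ and $x_0=1$. For $x\in[0,1]^N$, define the probability measure $w_x(s_j)=x_j\prod_{l>j}(1-x_l)$. By Brouwer's theorem, the map
$$x_j\mapsto\min\bigl\{1,\max\{0,\ x_j+V[w_x](s_j)-b(s_j)\}\bigr\}$$
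has a fixed point. There, $x_j>0$ implies $V[w_x](s_j)\ge b(s_j)$, and $x_j<1$ implies $V[w_x](s_j)\le b(s_j)$. Mass at $s_j$ requires $x_j>0$, and mass below $s_j$ requires $x_j<1$. This gives (a) and (b).

For general $S$, take increasing finite subsets $S_N$ with dense union, and measures $w_N$ as above. Along a subsequence, $w_N\to w$ weakly, and hence $V[w_N]\to V[w]$ uniformly. Each point of $\operatorname{supp}w$ is a limit of points of $\operatorname{supp}w_N$, and $0$ is isolated in $S_0$. This gives (a). If $w([0,s))>0$, then for some $s'<s$ we have $w_N([0,s'))>0$ for all large $N$. Approximating $s$ by points of $S_N$ gives (b).

Suppose $w(0)=0$, and let $s=\min\operatorname{supp}w\in S$. By MCR, $Z_i[w]/B_i(s)$ is nondecreasing in $i$. The author distribution at $s$ is proportional to
$$\frac{\mu_i}{c_i(s)}\cdot\frac{B_i(s)}{Z_i[w]} .$$
Reweighting by a nonincreasing factor cannot raise the mean type. So $V[w](s)\le\bar v(s)<b(s)$, contrary to (a).

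Therefore $w(0)>0$, and (b) applies to all of $S$. The observation at the end of Section 2 now gives an equilibrium. ∎

### A.5 The proof of Proposition 4.2

Put $\Delta=\theta_n-\theta_1$, $x_0=\theta_n+\Delta$ and $\tau_i=1/((1-\alpha)b_1\theta_i)$. Let $\bar\tau=(\tau_1+\tau_n)/2$. Every tier $s$ satisfies $\sum_iy_iK_i(s)(b(s)-\theta_i)=0$. So $x=b(s)\in[\theta_1,\theta_n]$ is a zero of the entire function
$$G(x)=\sum_iq_i\,e^{(\bar\tau-\tau_i)(x-x_0)}(x-\theta_i),$$
where the constants $q_i>0$ do not depend on the tier. These zeros are within distance $2\Delta$ of $x_0$.

On the circle $|x-x_0|=4\Delta$ we have $|x-\theta_i|\le5(x_0-\theta_i)$. Therefore $|G(x)|\le5e^{2\Delta(\tau_1-\tau_n)}G(x_0)$ there. By Jensen's formula, the number of zeros within distance $2\Delta$ of $x_0$ is at most
$$\log_25+\frac{2\Delta(\tau_1-\tau_n)}{\ln2}\le3+\frac{3\Delta^2}{(1-\alpha)b_1\theta_1\theta_n}.\qquad∎$$

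### A.6 The proof of Proposition 4.4

Apply Theorem 3.2 to the old weight $w$ and to $w$ plus the atom at $\sigma=s_a$. Here $a\ge1$, and $f_u=1/2$ for $u\neq a$, while $f_a=1/2+h$ with $h>0$.

If $a=m$, the change at level $s$ is $-hT_{sm}<0$. Otherwise it is $h(T_{s,a+1}-T_{sa})$. By (4), the entries of $T$ are positive, and the ratio $T_{s,a+1}/T_{sa}$ is increasing in $s$ if $n\ge3$ and constant if $n=2$. ∎

### A.7 The proof of Theorem 4.5

Let $Z=Z[v^p\nu]$ and $y_i=\mu_i/Z_i$.

**Step 1: the impacts on $J$ can be varied freely.** The gradient of $v^y(s)$ with respect to $\log y$ is $\bigl(\pi_i^y(s)(\theta_i-v(s))\bigr)_i$. We claim that these gradients, for $s\in J$, are linearly independent. Under ordered costs this holds because their tail sums form the STP matrix $H^y$.

Under MCR alone, let $J=\{s,s'\}$ with $s<s'$. Then $K_i(s')/K_i(s)$ is strictly increasing in $i$, so $v(s)<v(s')$. Dependence would mean
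$$K_i(s)\bigl(\theta_i-v(s)\bigr)=k\,K_i(s')\bigl(\theta_i-v(s')\bigr)\qquad\text{for all }i .$$
Taking $i=1$ shows that $k>0$. No $\theta_i$ equals $v(s')$, since it would then also equal $v(s)$. Hence
$$1+\frac{v(s')-v(s)}{\theta_i-v(s')}=k\,\frac{K_i(s')}{K_i(s)} .$$
The right side is strictly increasing in $i$. The left side is strictly decreasing among the types on one side of $v(s')$. Since $n\ge3$, two types lie on the same side, a contradiction.

Thus $y\mapsto v^y|_J$ is a submersion at $y$. It maps every neighborhood of $y$ onto a neighborhood of $v|_J$.

**Step 2: a spotlight realizes each nearby $y'$.** Fix a small $t>0$. For $y'$ near $y$, put $v'=v^{y'}$ and
$$e_i=\frac{(1+t)\,\mu_i/y_i'-Z_i[(v')^p\nu]}{v'(0)^p}.$$
At $y'=y$ this equals $tZ_i/v(0)^p$. That is positive, and it is strictly increasing in $i$ by Assumptions 1 and 2. So on a small neighborhood of $y$ we have $0<e_1<\dots<e_n\le2tZ_n/v(0)^p$, and $v'$ is within $\eta$ of $v$.

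Suppose the non-competitive venue has a spotlight with these values $e_i$. By (2), at impacts $v'$ the denominator in (1) is $(1+t)\mu_i/y_i'$. The resulting impacts are $v^{y'}=v'$, so $v'$ is an equilibrium.

**Step 3: admissibility.** Given $\Omega$, define $r_i$ by $e_i=\gamma(\Omega)^pr_i^{-\alpha/(1-\alpha)}$. The realized ratio of labeled to regular papers is then
$$\gamma(\Omega)^{-\beta/\alpha}\sum_i\pi_i^{y'}(0)\,e_i^{1/\alpha}.$$
It equals $1/\Omega$ when $\gamma(\Omega)^{\beta/\alpha}/\Omega=\sum_i\pi_i^{y'}(0)e_i^{1/\alpha}$. The right side is positive and tends to $0$ with $t$. By slow growth and the intermediate value theorem, for small $t$ there is a solution $\Omega>1$ with $\gamma(\Omega)>1$. For small $t$ we also have $e_n<1$, so $r_1>\dots>r_n>1$. ∎

### A.8 The proof of Theorem 4.6

Let $J$ be the set of tiers and $J^+=J\cup\{\sigma\}$. Apply Theorem 3.2 to the weights before and after the spotlight. The union of their supports is $\{0\}\cup J^+$, so $\delta$ and the columns of $T$ are indexed by $J^+$. Number its elements $1,\dots,m+1$, and let $\sigma$ have number $h$. Only the new weight has mass at $\sigma$, so $f_h=1>f_{h-1}$ and $\delta_h>0$.

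On $J$, both impacts equal $b$. Hence $T[J,J^+]\,\delta=0$. By (4), all maximal minors of this $m\times(m+1)$ matrix are positive. Cramer's rule gives
$$\delta_a=C\,(-1)^{a-h}\det T[J,J^+\setminus\{a\}]\qquad\text{for some }C>0. \tag{5}$$
So the signs of $\delta$ alternate. At a tier the impact is unchanged, so $f=\rho/(1+\rho)$, which is increasing in $\rho$. This proves part 1.

Let $s\notin J$ have position $u$ in $J\cup\{s\}$. Expanding a determinant along row $s$ and using (5), we get
$$\tilde v(s)-v(s)=-\sum_aT_{sa}\delta_a=-C\,(-1)^{u-h}\det T[J\cup\{s\},J^+].$$
The number of tiers between $s$ and $\sigma$ is $|u-h|$. By (4), the determinant is positive if $m\le n-2$ and zero if $m=n-1$. This proves parts 2 and 3.

For the last claim, hold the weight at $0$ fixed. Regard the impacts on $J$ as a smooth function of the intensity and the logarithms of the weights on $J$. At intensity zero, apply Theorem 3.2 with support $\{0\}\cup J$. The formulas in Appendix A.3 show that $T$ is continuous in the weights. So at the original equilibrium, the derivative with respect to the logarithms of the weights is $-T$ times the derivative of $\delta$.

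The first factor is invertible by (4). The second is triangular with diagonal entries $1/4$. By the implicit function theorem, for each small intensity there are nearby weights at which every tier breaks even. The finitely many strict inequalities at the other levels persist. Rescaling as in Section 2 gives the required equilibrium. ∎
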